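# Limits of Event-triggered and Self-triggered Implementation of Compact Feedback with Unbounded Control Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wakaiki and Sano showed that a compact stabilizing state feedback on a Hilbert space has an exponentially stable triggered implementation, robust to small Lipschitz perturbations, if the semigroup is analytic or the control operator is bounded. We ask how far these hypotheses can be relaxed when every triggering mechanism is allowed. First, the resolvent estimate that characterizes analyticity cannot be weakened by any nondecreasing unbounded factor. For each such factor we construct a plant, a compact stabilizing feedback, and one initial state whose trajectory grows exponentially under every sequence of sampling times. Next, we show that boundedness can be weakened up to an exact threshold. Let $g$ be nondecreasing and slowly varying, and consider plants with a quasi-compact semigroup and $\|(sI-A)^{-1}B\|=O(g(s)/s)$ as $s\to+\infty$. If $\int^\infty ds/(sg(s))=\infty$, then every compact stabilizing feedback admits a periodically repeated sampling pattern that is exponentially stable under small Lipschitz perturbations. If the integral converges, there is again an example that diverges under every sampling sequence. The feedback operators in our examples have infinite rank.

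*2020 Mathematics Subject Classification.* Primary: 93C25, 93C57, 93D15; Secondary: 47D06.

*Key words.* Event-triggered control, nonuniform sampling, Osgood condition, self-triggered control, unbounded control operators.

## 1. Introduction

This paper concerns the limits of sample-and-hold control for infinite-dimensional systems. Logemann, Rebarber and Townley [7] proved that a compact stabilizing feedback remains stabilizing under fast uniform sampling if the control operator is bounded or the semigroup is analytic. A class of Riesz-spectral systems was treated in [10]. Event/self-triggering mechanisms choose the sampling times from the state, and have been studied for abstract evolution equations in [3, 6, 13, 14].

Let $X$ and $U$ be separable complex Hilbert spaces. The closed-loop system is
$$
\dot x(t)=Ax(t)+BFx(t_k)+\phi(x(t)),\quad t_k\le t<t_{k+1};\qquad x(0)=x^0\in X. \tag{1.1}
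$$
Here $A$ generates a strongly continuous semigroup $T(t)$, the operator $B$ maps $U$ boundedly into the extrapolation space $X_{-1}$, and $F$ is a compact feedback that stabilizes the linear plant in continuous time. The perturbation $\phi:X\to X$ vanishes at $0$ and has Lipschitz constant $L$.

Wakaiki and Sano [14] asked whether a well-tuned triggering mechanism makes (1.1) exponentially stable for all small $L$. They answered yes for bounded $B$ (Theorems 2.7 and 2.9 there) and for analytic $T(t)$ (Theorem 4.7 there). Our objective is to find how far each hypothesis can be weakened if the mechanism may be redesigned freely.

The known negative results do not decide this. Rebarber and Townley [9] showed that uniform sampling can destroy stability, but a mechanism is free to avoid bad periods. The closest result is due to Baloul, Baudouin, Ervedoza, Liard and Lissy [3, Theorem 1.7]. They exhibit a plant for which no rule achieves both bounded trajectories and a dwell time independent of the initial state. That plant has infinitely many unstable modes, and a Zeno-free rule stabilizes it once the uniform dwell time is given up [3, Theorems 1.4 and 1.5].

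We begin with analyticity, which is equivalent to $\|(i\nu I-A)^{-1}\|=O(1/|\nu|)$ as $|\nu|\to\infty$ [1, Section 3.7]. For every nondecreasing unbounded $g$, Theorem 2.6 provides a diagonal plant with one unstable mode and
$$
\|(i\nu I-A)^{-1}\|=O\big(g(|\nu|)/|\nu|\big),
$$
together with a compact stabilizing $F$, a state $x^0\neq0$ and a rate $\gamma>0$, such that
$$
\|x(t)\|\ge e^{\gamma t}\|x^0\|\qquad\forall t\ge0 \tag{1.2}
$$
for $\phi\equiv0$ and **every** sampling sequence. This excludes all mechanisms, including dynamic, random and noncausal ones and those without a dwell time.

We then turn to boundedness of $B$, which is the case $g\equiv1$ of the condition
$$
\|(sI-A)^{-1}B\|_{\mathcal B(U,X)}=O\big(g(s)/s\big)\qquad(s\to+\infty). \tag{1.3}
$$
Let $g$ be nondecreasing and slowly varying. We consider quasi-compact semigroups, a property that holds automatically in both cases of [14]. Theorem 3.1 shows that all compact stabilizing feedbacks of all such plants satisfying (1.3) can be implemented if and only if the Osgood condition
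$$
\int_1^\infty\frac{ds}{s\,g(s)}=\infty \tag{1.4}
$$
holds. Under (1.4), a finite list of inter-event times, repeated periodically, gives exponential stability for all small $L$. This can happen even when every uniform sampling period is unstable. When (1.4) fails, there is an example satisfying (1.2).

The counterexamples use the fact that holding a position feedback injects energy into an oscillator, which is familiar from haptics [4]. We weight infinitely many oscillators so that each hold, whatever its length, increases the mean of their log-amplitudes. The positive result sweeps the sampling rate through many octaves, so that no frequency is excited for long. Its proof uses Poisson sampling to suppress aliasing, an idea that goes back to Shapiro and Silverman [11]; see [12] for random sampling in control. The randomness is removed at the end.

Section 2 treats nearly analytic semigroups, and Section 3 treats nearly bounded control operators. Section 4 gives an example in which nonuniform sampling is indispensable.

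### Notation

We write $\mathcal B(X,Y)$ and $\mathcal K(X,Y)$ for the bounded and the compact operators from $X$ to $Y$. The space $X_{-1}$ is the completion of $X$ in the norm $\|(sI-A)^{-1}x\|$, with $s$ in the resolvent set of $A$. The extensions of $A$ and $T(t)$ keep their names. For a function $r$ on $\mathbb R$, $\|r\|_\alpha$ is its $L^\alpha$ norm and $\operatorname{Var}r$ is its total variation. Piecewise $C^1$ functions have finitely many pieces and are right continuous. The indicator of a set $J$ is $\mathbf 1_J$.

## 2. Triggered control for nearly analytic semigroups

We first fix the setting. We then derive a divergence criterion for diagonal plants and apply it to nearly analytic semigroups.

### 2.1. Plant dynamics and preliminaries

Let $A_{BF}$ be the restriction of $A+BF$ to $\{x\in X:(A+BF)x\in X\}$.

**Assumption 2.1.** The triple $(A,B,F)$ has the following properties.

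- a) $A$ generates a strongly continuous semigroup $T(t)$, $B\in\mathcal B(U,X_{-1})$, and $F\in\mathcal K(X,U)$.
- b) $A_{BF}$ generates an exponentially stable semigroup $T_{BF}(t)$.
- c) $T(t)$ is quasi-compact: there is a bounded finite-rank projection $\Pi$, commuting with $T(t)$, such that $\|T(t)(I-\Pi)\|$ decays exponentially.

A *sampling sequence* is a sequence $0=t_0<t_1<\cdots$ that is finite or tends to infinity. If it is finite, the last input is held forever. It is a *periodic pattern* if, for some $\ell\ge1$, we have $t_{k+\ell}=t_k+t_\ell$ for all $k$. Put
$$
S_h:=\int_0^hT(t)B\,dt,\qquad \Delta_h:=T(h)+S_hF .
$$
By [7, Lemma 2.2], $S_h\in\mathcal B(U,X)$, with norm locally bounded in $h$. By [14, Theorem 4.2], applied on bounded time intervals, (1.1) has a unique continuous mild solution. It satisfies
$$
x(t_k+h)=\Delta_hx(t_k)+\int_0^hT(h-t)\phi(x(t_k+t))\,dt,\qquad 0\le h\le t_{k+1}-t_k. \tag{2.1}
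$$

**Definition 2.2 (Stability and divergence).** The system (1.1) is *exponentially stable* if there are $\Gamma,\gamma>0$ such that $\|x(t)\|\le\Gamma e^{-\gamma t}\|x^0\|$ for all $x^0$ and $t\ge0$. The triple $(A,B,F)$ is *divergent under sampling* if there are $x^0\ne0$ and $\gamma>0$ such that (1.2) holds for $\phi\equiv0$ and every sampling sequence.

**Remark 2.3 (Role of quasi-compactness).** A product $\Delta_{h_\ell}\cdots\Delta_{h_1}$ differs from $T(h_1+\dots+h_\ell)$ by a compact operator. If one such product has norm less than $1$, then c) follows from [5, Proposition V.3.5 and Theorem V.3.7]. Hence c) is necessary for a stabilizing periodic pattern. In particular, by [7] it follows from a) and b) when $B$ is bounded or $T(t)$ is analytic.

### 2.2. Divergence of diagonal plants

Let $X=U=\ell^2$, with coordinates indexed by $n\ge n_0\ge1$. We consider
$$
A=\operatorname{diag}(\lambda_n),\quad B=\operatorname{diag}(b_n),\quad F=\operatorname{diag}(f_n),\qquad b_nf_n=\kappa_n\lambda_n, \tag{2.2}
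$$
where $\operatorname{Re}\lambda_n\le-1$, $0<\kappa_n\le1$, $b_n=O(|\lambda_n|)$ and $f_n\to0$. Then $A_{BF}=\operatorname{diag}((1+\kappa_n)\lambda_n)$, and Assumption 2.1 holds. The entries of $\Delta_h$ are
$$
\delta_n(h)=(1+\kappa_n)e^{\lambda_nh}-\kappa_n,\qquad |\delta_n(h)|\le3 .
$$
The first lemma estimates the gain of a short hold and limits the loss in a long one.

**Lemma 2.4.** Let $\omega\ge16a>0$, $\lambda=-a+i\omega$, and $0<\bar\kappa\le1$. There exists $\kappa\in[\bar\kappa/2,\bar\kappa]$ such that $\delta(h):=(1+\kappa)e^{\lambda h}-\kappa$ satisfies
$$
\log|\delta(h)|\ge\frac\kappa4(1-\cos\omega h)-3ah\qquad\text{if }0\le ah\le\tfrac18, \tag{2.3}
$$
$$
|\delta(h)|\ge\frac{\kappa a}{2\omega}\qquad\forall h\ge0. \tag{2.4}
$$

*Proof.* With $r:=(1+\kappa)e^{-ah}$ we have
$$
|\delta(h)|^2=(r-\kappa)^2+2\kappa r(1-\cos\omega h). \tag{2.5}
$$
If $ah\le1/8$, then $r-\kappa\ge1-2ah$ and $2r\ge1$. Hence
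$$
|\delta(h)|^2\ge(1-2ah)^2\big(1+\kappa(1-\cos\omega h)\big).
$$
This gives (2.3), because $\log(1-y)\ge-3y/2$ on $[0,1/4]$ and $\log(1+y)\ge y/2$ on $[0,2]$.

Put $h_*:=a^{-1}\log(1+1/\kappa)$, so that $r=\kappa e^{-a(h-h_*)}$. As $\kappa$ runs through $[\bar\kappa/2,\bar\kappa]$, the number $\omega h_*$ covers an interval of length at least $16\log(3/2)>2\pi$. Choose $\kappa$ with $\cos\omega h_*=-1$.

If $|h-h_*|\le1/\omega$, then $\cos\omega h\le0$ and $2r\ge\kappa$, so (2.5) gives $|\delta(h)|\ge\kappa$. Otherwise $|r-\kappa|\ge\kappa(1-e^{-a/\omega})\ge\kappa a/(2\omega)$. This proves (2.4). ∎

To deal with long holds we adjoin one scalar mode, with a parameter $\beta\ge4$:
$$
\lambda_0=\beta,\qquad b_0=1,\qquad f_0=-1-\beta+i\beta. \tag{2.6}
$$
Its closed-loop eigenvalue is $-1+i\beta$, so Assumption 2.1 is preserved. Its multiplier is
$$
\delta_0(h)=1-w/\beta+iw,\qquad w:=e^{\beta h}-1. \tag{2.7}
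$$

**Lemma 2.5.** Suppose that, for the triple (2.2), there are summable weights $\mu_n>0$ and constants $c,C,h_0>0$ such that
$$
V(h):=\sum_{n\ge n_0}\mu_n\log|\delta_n(h)|\ \ge\ \begin{cases}ch,&0<h\le h_0,\\ -Ch,&h>h_0.\end{cases} \tag{2.8}
$$
If $\beta$ is large enough, then the triple obtained by adjoining (2.6) is divergent under sampling.

*Proof.* We have $\log|\delta_0(h)|\ge-3h$ for all $h\geq0$. This is clear if $w\ge1$. If $w<1$, it follows from $w/\beta\le\min\{2h,1/4\}$. Moreover, $\log|\delta_0(h)|\ge\log w\ge\beta h/2$ when $\beta h\ge2$.

Set $\mu_0:=c/6$, and take $\beta\ge2/h_0$ with $\mu_0\beta/2\ge C+c/2$. Then
$$
\mu_0\log|\delta_0(h)|+V(h)\ge ch/2\qquad\forall h\ge0 .
$$
The series converges absolutely, by (2.8) and $|\delta_n|\le3$.

From now on, sums over $n$ include $n=0$. Let $x^0:=(\sqrt{\mu_n})_n$ and $\mu:=\sum_n\mu_n$. Any sampling sequence cuts $[0,t]$ into intervals of lengths $h_1,\dots,h_\ell$. Jensen's inequality gives
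$$
\frac{\|x(t)\|^2}{\|x^0\|^2}=\sum_n\frac{\mu_n}{\mu}\prod_{k=1}^\ell|\delta_n(h_k)|^2\ge\exp\Big(\frac2\mu\sum_{k=1}^\ell\sum_n\mu_n\log|\delta_n(h_k)|\Big)\ge e^{ct/\mu}.
$$
This is (1.2) with $\gamma=c/(2\mu)$. ∎

### 2.3. Failure of all triggering mechanisms

**Theorem 2.6.** Let $g:[1,\infty)\to[1,\infty)$ be nondecreasing and unbounded. There is a diagonal triple $(A,B,F)$ on $X=U=\ell^2$ that satisfies Assumption 2.1 and has the following properties.

- a) $A$ has compact resolvent and exactly one unstable eigenvalue, and
$$
\|(i\nu I-A)^{-1}\|+\|(i\nu I-A_{BF})^{-1}\|=O\big(g(|\nu|)/|\nu|\big)\qquad(|\nu|\to\infty).
$$
- b) The triple is divergent under sampling.

*Proof.* Define $m_1:=1$ and $m_{n+1}:=\min\{m_n+1,g(2^n)\}$. This sequence is nondecreasing and unbounded, and $m_n\le\min\{n,g(2^{n-1})\}$. Take $n_0$ with $m_{n_0}\ge16$; it will be enlarged below. For $n\ge n_0$ put
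$$
a_n:=2^n/m_n,\qquad\lambda_n:=-a_n+i2^n,\qquad\bar\kappa_n:=m_n^{-1/4}.
$$
Choose $\kappa_n$ by Lemma 2.4, set $b_n:=\lambda_n$ and $f_n:=\kappa_n$, and adjoin the mode (2.6).

a) Only the resolvent estimate needs proof. The adjoined mode contributes $O(1/|\nu|)$. Every other eigenvalue of $A$ or $A_{BF}$ has the form $d\lambda_n$ with $1\le d\le2$. Either $|\nu-d2^n|\ge|\nu|/2$, or $|\nu|/2\le d2^n\le2|\nu|$. In the second case $m_n\le g(|\nu|)$, so $da_n\ge|\nu|/(2g(|\nu|))$. In both cases $|i\nu-d\lambda_n|\ge|\nu|/(2g(|\nu|))$.

b) We verify (2.8) for the summable weights
$$
\mu_n:=2^{-n/2}m_n^{1/4}=a_n^{-1/2}m_n^{-1/4}.
$$
By (2.4), $|\delta_n(h)|\ge m_n^{-5/4}/4\ge m_n^{-2}$. Together with (2.3), this gives
$$
\log|\delta_n(h)|\ge\mathbf 1_{\{a_nh\le1/8\}}\frac{\kappa_n}4\big(1-\cos(2^nh)\big)-16\min\{a_nh,1\}\log m_n. \tag{2.9}
$$
Since $a_{n+1}/a_n\ge3/2$, summing two geometric series yields
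$$
\sum_{n\ge n_0}a_n^{-1/2}\min\{a_nh,1\}\le11\sqrt h .
$$
The weighted sum of the subtracted terms in (2.9) is therefore at most $176\sqrt h\,\sup_{n\ge n_0}m_n^{-1/4}\log m_n$. Take $n_0$ so large that this is at most $\sqrt h/50$. Then $V(h)\ge-\sqrt h/50$ for all $h$, which gives the second line of (2.8) with $h_0:=2^{-n_0}$.

If $0<h\le h_0$, there is $n\ge n_0$ with $1\le2^nh<2$. For this $n$ we have $a_nh\le1/8$ and
$$
\mu_n\frac{\kappa_n}4\big(1-\cos(2^nh)\big)\ge\frac{1-\cos1}{8}\,2^{-n/2}\ge\frac{\sqrt h}{25}.
$$
Thus $V(h)\ge\sqrt h/50\ge h/50$, and Lemma 2.5 applies. ∎

**Remark 2.7 (Stable open loop).** Without the mode (2.6), both $T(t)$ and $T_{BF}(t)$ are exponentially stable. The same Jensen argument then gives (1.2) for every sampling sequence with inter-event times at most $h_0$. This also applies to the example in Theorem 3.1 b).

## 3. Triggered control for nearly bounded control operators

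In this section $g:[1,\infty)\to[1,\infty)$ is nondecreasing and slowly varying, that is, $g(2s)/g(s)\to1$ as $s\to\infty$. Write $g_n:=g(2^n)$. Then (1.4) is equivalent to $\sum_n1/g_n=\infty$, and
$$
g_j\le C2^{|j-n|/8}g_n\qquad\forall j,n\ge0. \tag{3.1}
$$
We state the threshold and prove its negative half first. For the positive half we study an averaged system, pass to random sampling, and finally extract a periodic pattern.

### 3.1. The Osgood threshold

**Theorem 3.1.** Let $g:[1,\infty)\to[1,\infty)$ be nondecreasing and slowly varying.

- a) Suppose that (1.4) holds, and let $(A,B,F)$ satisfy Assumption 2.1 and (1.3). For every $\tau_{\max}>0$ there are a periodic pattern with $t_{k+1}-t_k\le\tau_{\max}$ and a constant $L^*>0$ such that (1.1) is exponentially stable for every perturbation $\phi$ with $L\le L^*$.
- b) Suppose that (1.4) fails. Then there is a diagonal triple on $X=U=\ell^2$, with exactly one unstable eigenvalue, that satisfies Assumption 2.1 and (1.3) and is divergent under sampling.

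The pattern in a) does not depend on the state, and its minimum inter-event time is positive.

*Proof of Theorem 3.1 b).* Put
$$
f_n:=\Big(\sum_{l\ge n}\frac1{g_l}\Big)^{1/2},\qquad\mu_n:=\frac1{f_ng_n},\qquad\lambda_n:=-1+i2^n,\qquad\bar\kappa_n:=f_ng_n2^{-n}.
$$
Then $f_n\to0$ and $\mu_n\le2(f_n-f_{n+1})$, so $\sum_{n\ge n_0}\mu_n\le2f_{n_0}$. By (3.1) we can take $n_0\ge4$ such that $6f_{n_0}\le1/80$ and $\bar\kappa_n\le2^{-n/2}$ for $n\ge n_0$.

Choose $\kappa_n$ by Lemma 2.4 and set $b_n:=\kappa_n\lambda_n/f_n$. Since $|b_n|\le2g_n$, (3.1) gives
$$
\sup_n\frac{|b_n|}{|s-\lambda_n|}\le\sup_n\frac{2g_n}{\max\{s,2^n\}}=O\big(g(s)/s\big).
$$
Thus (1.3) holds, and it still holds after (2.6) is adjoined.

For $0<h\le h_0:=2^{-n_0}$, choose $n\ge n_0$ with $1\le2^nh<2$. Then $\mu_n\kappa_n\ge h/4$, and (2.3) gives
$$
V(h)\ge h/40-6f_{n_0}h\ge h/80 .
$$

It remains to bound $V(h)$ below for larger $h$. If $\kappa_n\le e^{-h}/2$, then $|\delta_n(h)|\ge e^{-h}/2$. Otherwise (2.4) gives $|\delta_n(h)|\ge\kappa_n^3/2\ge e^{-3h}/16$. Using these bounds for $h>1/8$ and (2.3) for $h\le1/8$, we obtain $\log|\delta_n(h)|\ge-26h$ for all $n\geq n_0$ and $h>0$. Hence (2.8) holds, and Lemma 2.5 applies. ∎

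### 3.2. The averaged system

For the rest of this section, let Assumption 2.1 and (1.3) hold, and fix $\tau\in(0,1]$. Constants $C$ may depend on $A,B,F,g,\tau$, but not on the sweep introduced below.

Choose $\sigma>0$ such that $A_0:=A-\sigma\Pi$ generates an exponentially stable semigroup. The range of $\Pi$ is finite-dimensional and invariant, so $\Pi$ extends to an element of $\mathcal B(X_{-1},X)$.

By (1.3) and (3.1), $\|(sI-A)^{-1}BF\|\to0$ as $s\to+\infty$. Hence, for large $s$,
$$
sI-A-BF=(sI-A)\big(I-(sI-A)^{-1}BF\big)
$$
is an isomorphism from $X$ onto $X_{-1}$. It follows that $X_{-1}$ is also the extrapolation space of $T_{BF}(t)$, with extended generator $A+BF$, and that (1.3) holds with $A+BF$ in place of $A$. The same statements hold for $A_0$. All differential equations below are read in $X_{-1}$.

For $j\ge0$ define
$$
|r|_j:=\|r\|_1+2^{-j}\operatorname{Var}r .
$$
An integrable $r$ satisfies $\|r\|_\infty\le\operatorname{Var}r$ and $\|r\|_2\le\|r\|_1+\operatorname{Var}r$. The next lemma concerns a loop that is closed at a single instant.

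**Lemma 3.2.** Let $\theta\in[-\infty,\infty)$. Put $\mathcal A(t):=A_0$ for $t<\theta$ and $\mathcal A(t):=A+BF$ for $t\ge\theta$. Let $r\in L^1(\mathbb R,U)$ be piecewise $C^1$ and of bounded variation, and let $f\in L^2(\mathbb R,X)$. Every bounded continuous solution $z:\mathbb R\to X$ of $\dot z=\mathcal A(t)z+Br+f$ satisfies
$$
\|z\|_2+\|z\|_\infty\le C\big(g_j|r|_j+\|f\|_2\big)\qquad\forall j\ge0,
$$
with $C$ independent of $\theta$ and $j$.

*Proof.* Let $s:=s_02^j$, where $s_0$ is a large fixed constant, and put $w(t):=(sI-\mathcal A(t))^{-1}Br(t)$. The operator multiplying $r$ has norm at most $Cg_j2^{-j}$ and changes only at $\theta$. Hence
$$
s\|w\|_1+\operatorname{Var}w\le Cg_j|r|_j .
$$
Since $Br=(sI-\mathcal A(t))w$, we have
$$
\frac d{dt}(z-w)=\mathcal A(t)(z-w)+(sw-\dot w)+f,
$$
where $sw-\dot w$ is an $X$-valued measure of total variation at most $Cg_j|r|_j$.

There is at most one switch, so the evolution operator from $t'$ to $t$ has norm at most $Ce^{-c(t-t')}$, with $C,c>0$ independent of $\theta$. Variation of constants from $-\infty$ and Young's inequality give the asserted bound for $z-w$. The same bound holds for $w$. ∎

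We shall decompose signals according to their frequency in time. Fix a smooth $\psi:\mathbb R\to[0,1]$ that is supported in $[-2,2]$ and equals $1$ on $[-1,1]$. Let $P_0$ be the Fourier multiplier with symbol $\psi(\nu)$. For $j\ge1$, let $P_j$ have symbol $\psi(2^{-j}\nu)-\psi(2^{1-j}\nu)$.

By Plancherel's theorem, $\sum_j\|P_jy\|_2^2$ is comparable to $\|y\|_2^2$. Bernstein's inequalities [2, Lemma 2.1] state that
$$
C^{-1}2^j\|P_jy\|_\alpha\le\|(P_jy)'\|_\alpha\le C2^j\|P_jy\|_\alpha,\qquad1\le\alpha\le\infty, \tag{3.2}
$$
where the left inequality requires $j\ge1$. They are proved by convolution with scalar kernels and thus hold for vector-valued $y$.

We also need the following estimate, valid for every interval $J=[a,b)$ with $-\infty<a<b\le\infty$:
$$
\big|P_j(\mathbf 1_Jy)-\mathbf 1_JP_jy\big|_j\le C2^{-j/2}\|y\|_2. \tag{3.3}
$$
By translation and subtraction it suffices to check $J=[0,\infty)$. In that case the function $r(t)$ on the left involves the kernel of $P_j$ only at arguments of modulus at least $|t|$. The Cauchy–Schwarz inequality gives
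$$
\|r(t)\|+2^{-j}\|r'(t)\|\le C2^{j/2}(1+2^j|t|)^{-2}\|y\|_2\qquad(t\ne0),
$$
and (3.3) follows.

Let $\eta\in(0,1]$. An *$\eta$-sweep* with first index $p\ge1$ and length $H$ is a partition $0=\theta_p<\theta_{p+1}<\dots<\theta_q=H$ whose intervals $J_n:=[\theta_n,\theta_{n+1})$ satisfy
$$
|J_n|\le\eta/g_n .
$$
Later we sample at rate $2^n$ on $J_n$. Condition (1.4) says exactly that $\eta$-sweeps of every length exist for every first index. Put $\theta_j:=0$ for $j<p$ and $\theta_j:=H$ for $j>q$.

Let $K_n$ be convolution with $2^ne^{-2^nt}\mathbf 1_{[0,\infty)}(t)$. Then
$$
(K_ny)'=2^n(y-K_ny),\qquad\|K_ny\|_\alpha\le\|y\|_\alpha,\qquad\|K_ny\|_\infty\le2^{n/2}\|y\|_2. \tag{3.4}
$$
The averaged sample-and-hold operator is
$$
Ky:=\sum_{n=p}^{q-1}\mathbf 1_{J_n}K_ny+\mathbf 1_{[H,\infty)}y .
$$
On the $j$th frequency band, $K$ acts almost as a switch that closes at time $\theta_j$.

**Lemma 3.3.** For every $\eta$-sweep and every $y\in L^2(\mathbb R,U)$,
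$$
\big|P_j(Ky-\mathbf 1_{[0,\infty)}y)\big|_j\le C2^{-p/2}\|y\|_2\qquad(0\le j<p/2), \tag{3.5}
$$
$$
\big|P_jKy-\mathbf 1_{[\theta_j,\infty)}P_jy\big|_j\le C\Big(\frac\eta{g_j}+2^{-j}\Big)\|P_jy\|_\infty+Cj2^{-j/2}\|y\|_2\qquad(j\ge1). \tag{3.6}
$$

*Proof.* Fix $j$. Put $D_n:=K_n$ for $n<j$ and $D_n:=K_n-I$ for $n\ge j$. Then
$$
Ky=\mathbf 1_{[\theta_j,\infty)}y+\sum_{n=p}^{q-1}\mathbf 1_{J_n}D_ny. \tag{3.7}
$$

Suppose that $n>2j$. Then $D_ny=-2^{-n}(K_ny)'$. Integrate by parts in the convolution that defines $P_j$, and use (3.2), (3.4) and $|J_n|\le1$. This gives
$$
|P_j(\mathbf 1_{J_n}D_ny)|_j\le C2^{-n}\big(\|K_ny\|_\infty+2^j\|\mathbf 1_{J_n}K_ny\|_1\big)\le C2^{-n/2}\|y\|_2 .
$$
If $j<p/2$, all terms of the sum in (3.7) are of this kind, and (3.5) follows. In (3.6), these terms contribute at most $C2^{-j}\|y\|_2$.

Now let $j\ge1$. In each of the at most $2j+1$ remaining terms of (3.7), we move $P_j$ past the indicator. By (3.3), the total error is at most $Cj2^{-j/2}\|y\|_2$. It remains to estimate $\mathbf 1_{J_n}D_nP_jy$. We have
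$$
\|D_nP_jy\|_\infty\le C2^{-|n-j|}\|P_jy\|_\infty .
$$
This follows from (3.4), together with the right inequality in (3.2) when $n\ge j$ and the left one when $n<j$. Using (3.2) again,
$$
|\mathbf 1_{J_n}D_nP_jy|_j\le C\big(|J_n|+2^{-j}\big)2^{-|n-j|}\|P_jy\|_\infty .
$$
Summing over $n$ with the help of $|J_n|\le\eta/g_n$ and (3.1), we obtain (3.6). ∎

Let $\xi\in X$, and let $v:\mathbb R\to U$ be piecewise $C^1$ and supported in $[0,H]$. The *averaged system* is
$$
\begin{aligned}
&x(t)=0\quad(t\le-\tau),\qquad x(t)=(1+t/\tau)\Delta_{t+\tau}\xi\quad(-\tau\le t\le0),\\
&\dot x=Ax+B(KFx+v)\quad(t>0).
\end{aligned}\tag{3.8}
$$
It has a unique continuous solution. Indeed, the response to a piecewise $C^1$ input $u$ starting at time $a$ is $S_{t-a}u(a)+\int_{(a,t]}S_{t-t'}\,du(t')$. By (3.4), the contraction principle therefore applies on subintervals of $J_n$ of a fixed small length. For $t\ge H$ we have $x(t)=T_{BF}(t-H)x(H)$, so $x\in L^2\cap L^\infty$.

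We measure $v$ in the norm
$$
[v]:=\sum_{j\ge0}g_j\|P_jv\|_1 .
$$
It is finite by (3.1), because
$$
\|P_jv\|_1\le C\min\big\{\|v\|_1,\ 2^{-j}(\|v\|_1+\operatorname{Var}v)\big\}. \tag{3.9}
$$

**Lemma 3.4.** There are $\eta\in(0,1]$, $p_0\geq1$ and $C>0$ such that, for every $\eta$-sweep with $p\ge p_0$, the solution of (3.8) satisfies
$$
\|x\|_2\le C\big(\|\xi\|+[v]\big).
$$

*Proof.* Put $y:=Fx$. On the whole line, $\dot x=Ax+B(Ky+v+v_0)+f$, where
$$
v_0(t):=\mathbf 1_{[-\tau,0)}(t)(1+t/\tau)F\xi,\qquad f(t):=\tau^{-1}\mathbf 1_{[-\tau,0)}(t)\Delta_{t+\tau}\xi .
$$
We have $[v_0]+\|f\|_2\le C\|\xi\|$.

**1.** Let $j\ge p/2$ and $x_j:=P_jx$. With $\theta=\theta_j$ in Lemma 3.2,
$$
\dot x_j=\mathcal A(t)x_j+Br_j+P_jf+\sigma\mathbf 1_{(-\infty,\theta_j)}\Pi x_j,
$$
where
$$
r_j:=P_jKy-\mathbf 1_{[\theta_j,\infty)}P_jy+P_j(v+v_0).
$$
Since $\Pi\in\mathcal B(X_{-1},X)$, this equation and (3.2) give
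$$
\|\Pi x_j\|_2\le C2^{-j}\|\Pi\dot x_j\|_2\le C\big(2^{-j}\|x_j\|_2+|r_j|_j+\|P_jf\|_2\big).
$$
Set $M_j:=\|x_j\|_2+\|x_j\|_\infty$. Lemma 3.2 and (3.6) now yield
$$
M_j\le C(\eta+g_j2^{-j})M_j+Cjg_j2^{-j/2}\|x\|_2+Cg_j\|P_j(v+v_0)\|_1+C\|P_jf\|_2 .
$$
Choose $\eta$ small and $p_0$ large, so that the first term on the right is at most $M_j/2$ and can be absorbed.

**2.** Let $j<p/2$. Define $\tilde x(t):=x(t)$ for $t\le0$ and $\tilde x(t):=T_{BF}(t)x(0)$ for $t>0$. Then $\|\tilde x\|_2\le C\|\xi\|$, and $z:=x-\tilde x$ satisfies
$$
\dot z=(A+BF)z+B\big(Ky-\mathbf 1_{[0,\infty)}y+v\big)\quad\text{on }\mathbb R .
$$
Apply Lemma 3.2 with $\theta=-\infty$ to $P_jz$. By (3.5),
$$
\|P_jx\|_2\le\|P_j\tilde x\|_2+Cg_j2^{-p/2}\|x\|_2+Cg_j\|P_jv\|_1 .
$$

**3.** Take the $\ell^2$ norm over $j$ of the bounds in steps 1 and 2. Since $g_j\le C2^{j/8}$, we get
$$
\|x\|_2\le C\big(\|\xi\|+[v]\big)+C2^{-p/8}\|x\|_2 .
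$$
Enlarging $p_0$ completes the proof. ∎

### 3.3. From random sampling to a periodic pattern

Fix $\eta$ as in Lemma 3.4. Given an $\eta$-sweep, let $N(t)$ be a Poisson process on $[0,H]$ with intensity $2^n$ on $J_n$. Start the unperturbed sampled system at time $-\tau$ in the state $\xi$. Sample at time $-\tau$ and at the jumps of $N$.

**Lemma 3.5.** There are $p_1\geq p_0$ and $C_*>0$ such that, for every $\eta$-sweep with $p\ge p_1$,
$$
\mathbb E\int_0^H\|x(t)\|^2dt\le C_*\|\xi\|^2\qquad\forall\xi\in X .
$$
In particular, $C_*$ does not depend on $H$.

*Proof.* Let $u$ be the held input on $[0,H)$. Redefine $x$ for $t\le0$ as in (3.8), and continue it by $T_{BF}$ after time $H$. Put $y:=Fx$. Each path of $x$ then solves (3.8) with $v:=\mathbf 1_{[0,H)}(u-Ky)$.

Let $Z^2:=\|\xi\|^2+\mathbb E\|x\|_2^2$. This is finite, because $\|x\|_2\le M^{N(H)+1}\|\xi\|$ for a constant $M$ depending on $H$, and $N(H)$ has all exponential moments.

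**1.** Put $e(t):=y(t)-u(t-)$, which is predictable. Let $\tilde N$ be the compensated process. Since $du=e\,dN$, (3.4) shows that $dv=-2^nv\,dt+e\,d\tilde N$ on $J_n$. For $t\in J_n$ define the scalar function
$$
E_t(t'):=e^{-2^n(t'-t)}\mathbf 1_{[t,\theta_{n+1})}(t').
$$
Solving for $v$ on each $J_n$, we obtain, almost surely,
$$
v=\sum_{n=p}^{q-1}E_{\theta_n}v(\theta_n)+\int_0^HE_t\,e(t)\,d\tilde N(t). \tag{3.10}
$$
We have $\|E_t\|_1\le2^{-n}$ and $\operatorname{Var}E_t\le2$. By (3.1) and (3.9),
$$
[E_tb]\le C2^{-3n/4}\|b\|\qquad\forall b\in U,\ t\in J_n. \tag{3.11}
$$

**2.** Since $d\|u\|^2=(\|y(t)\|^2-\|u(t-)\|^2)\,dN$, the function $m(t):=\mathbb E\|u(t)\|^2$ satisfies
$$
m'(t)=2^n\big(\mathbb E\|y(t)\|^2-m(t)\big)\quad\text{on }J_n,\qquad m(0)=\|F\xi\|^2 .
$$
The intensity is nondecreasing, so $m(t)\le m(0)+2^n\mathbb E\|y\|_2^2\le C2^nZ^2$ on $J_n$. Integrating the equation over $J_n$ gives
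$$
\int_{J_n}m(t)\,dt\le\mathbb E\|y\|_2^2+2^{-n}m(\theta_n)\le CZ^2 .
$$
Together with (3.4), these bounds yield
$$
\mathbb E\|v(\theta_n)\|^2\le C2^nZ^2,\qquad\mathbb E\int_{J_n}\|e(t)\|^2dt\le CZ^2. \tag{3.12}
$$

**3.** Write the solution of (3.8) as $x=\mathcal L_0\xi+\mathcal Lv$. The linear maps $\mathcal L_0$ and $\mathcal L$ are deterministic. By Lemma 3.4 they are bounded into $L^2(\mathbb R,X)$, the second with respect to $[\,\cdot\,]$.

By (3.9) and dominated convergence, $t\mapsto E_te(t)$ is piecewise continuous in the norm $[\,\cdot\,]$. Hence $\mathcal L$ may be moved inside the integral in (3.10), path by path. The Itô isometry for compensated Poisson integrals in the Hilbert space $L^2(\mathbb R,X)$ [8, Chapter 8] gives
$$
\mathbb E\Big\|\int_0^H\mathcal L(E_te(t))\,d\tilde N(t)\Big\|_2^2=\sum_{n=p}^{q-1}2^n\,\mathbb E\int_{J_n}\|\mathcal L(E_te(t))\|_2^2\,dt .
$$
By (3.11) and (3.12), the right side is at most $C2^{-p/2}Z^2$. By the same estimates, the image under $\mathcal L$ of the finite sum in (3.10) has root mean square at most $C\sum_{n\ge p}2^{-3n/4}2^{n/2}Z$. Therefore
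$$
Z\le C\|\xi\|+C2^{-p/4}Z,
$$
and the assertion follows for large $p_1$. ∎

Lemma 3.5 treats one initial state at a time. Compactness of $F$ lets us pass to a single pattern that serves all of them.

*Proof of Theorem 3.1 a).* We build a random transition operator that contracts in mean square. We then find a realization of a product of such operators that contracts in norm, and finally add the perturbation.

**1.** Let $\tau:=\min\{1,\tau_{\max}/2\}$. Choose an integer multiple $H$ of $\tau$ such that $H\ge16C_*$ and $\|T(t)(I-\Pi)\|\le1/4$ for $t\ge H/2$. Then choose $p\ge p_1$ with $(H/\tau)e^{-2^p\tau}\le1/2$. By (1.4), there is an $\eta$-sweep with first index $p$ and length $H$.

With probability at least $1/2$, the process $N$ jumps in each interval $((l-1)\tau,l\tau)$, $1\le l\le H/\tau$. From now on we condition on this event. Let $\rho$ be uniform on $[H/2,H]$ and independent of $N$, and let $\Phi$ be the random operator $\xi\mapsto x(\rho)$. Then
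$$
\Phi=\Delta_{h_\ell}\cdots\Delta_{h_1},\qquad0<h_k\le2\tau,\qquad\ell\le N(H)+1 .
$$
Lemma 3.5 gives
$$
\mathbb E\|\Phi\xi\|^2\le\frac{4C_*}H\|\xi\|^2\le\frac14\|\xi\|^2\qquad\forall\xi\in X. \tag{3.13}
$$

**2.** Let $\zeta>0$. The set $\{T(t)^*F^*b:\|b\|\le1,\ 0\le t\le H+\tau\}$ is relatively compact. Let $Q$ be the orthogonal projection onto the span of a finite $\zeta$-net of this set and the range of $\Pi^*$. Then $Q$ has finite rank $d$, $\Pi(I-Q)=0$, and $\|FT(t)(I-Q)\|\le\zeta$ for $0\le t\le H+\tau$.

Expanding the product gives
$$
\Phi=T(\rho+\tau)+\sum_{k=1}^\ell\Delta_{h_\ell}\cdots\Delta_{h_{k+1}}S_{h_k}F\,T(h_1+\dots+h_{k-1}).
$$
Hence $\Psi:=\Phi(I-Q)$ satisfies $\|\Psi\|\le1/4+\zeta\ell M^\ell$, where $M\ge1$ bounds $\|\Delta_h\|$ and $\|S_h\|$ for $h\le2\tau$. Since $\mathbb E(\ell M^\ell)<\infty$, we can fix $\zeta$ so that $\mathbb E\|\Psi\|\le1/2$.

Let $\Phi_1,\Phi_2,\dots$ be independent copies of $\Phi$, and put $\Psi_k:=\Phi_k(I-Q)$. Then
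$$
\Phi_n\cdots\Phi_1=\Psi_n\cdots\Psi_1+\sum_{k=1}^n(\Phi_n\cdots\Phi_kQ)\,\Psi_{k-1}\cdots\Psi_1 .
$$
Applying (3.13) repeatedly to an orthonormal basis of the range of $Q$ gives $\mathbb E\|\Phi_n\cdots\Phi_kQ\|\le\sqrt d\,2^{-(n-k+1)}$. By independence,
$$
\mathbb E\|\Phi_n\cdots\Phi_1\|\le(1+n\sqrt d)\,2^{-n},
$$
which is less than $1$ for large $n$. Some realization therefore supplies a finite list $h_1,\dots,h_\ell\in(0,\tau_{\max}]$ such that $W:=\Delta_{h_\ell}\cdots\Delta_{h_1}$ has $\|W\|<1$.

**3.** Repeat this list periodically. Apply Gronwall's inequality to (2.1) on each of the $\ell$ holds. We obtain a constant $C'$, depending on the pattern, such that for all $L\le1$,
$$
\sup_{0\le t\le t_\ell}\|x(t)\|\le C'\|x^0\|,\qquad\|x(t_\ell)-Wx^0\|\le C'L\|x^0\| .
$$
Choose $L^*\in(0,1]$ with $\|W\|+C'L^*<1$. Iterating over the periods proves exponential stability for $L\le L^*$. ∎

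## 4. Example in the logarithmic case

For $g(s)=(1+\log s)^\alpha$ with $\alpha\ge0$, condition (1.4) holds exactly when $\alpha\le1$. We show that, for $\alpha=1$, the pattern in Theorem 3.1 a) cannot always be taken uniform.

Fix $n_0>120^2$. For $n\ge n_0$ let
$$
\lambda_n:=-1+i2^n,\qquad\bar\kappa_n:=\sqrt n\,2^{-n},\qquad f_n:=n^{-1/2}.
$$
Choose $\kappa_n$ by Lemma 2.4, put $b_n:=\kappa_n\lambda_n/f_n$, and adjoin (2.6) with $\beta:=2^{n_0+1}$. Since $|b_n|\le2n$, condition (1.3) holds with $g(s)=1+\log s$. By Theorem 3.1 a), there are stabilizing periodic patterns with arbitrarily small inter-event times.

However, every uniform period $h>0$ is unstable. If $h\le2^{-n_0}$, take $n\ge n_0$ with $1\le2^nh<2$. Then (2.3) gives
$$
\log|\delta_n(h)|\ge(\sqrt n/40-3)h>0 .
$$
If $h>2^{-n_0}$, then $\beta h>2$, and (2.7) gives $|\delta_0(h)|>1$.

In both cases the unstable multiplier $\delta$ satisfies $|\delta-1|>1/2$. In the first case this follows from $|\delta_n(h)-1|\ge|e^{\lambda_nh}-1|\ge\sin1$, and in the second from (2.7).

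The periodic event-triggering mechanism of [14] checks the state at multiples of $h$ and transmits whenever $\|x(t)-x(t_k)\|>\varepsilon\|x(t_k)\|$. Started on the unstable eigenvector with $\varepsilon\le1/2$, it transmits at every check. For this plant it is therefore unstable for every $h>0$ and every $\varepsilon\in[0,1/2]$.

## 5. Conclusion

The two hypotheses under which [14] implements compact feedback behave differently when all triggering mechanisms are allowed. The analytic resolvent estimate admits no unbounded loss. Boundedness of the control operator admits a slowly varying loss $g$, for quasi-compact semigroups, exactly when $\int^\infty ds/(sg(s))$ diverges. Beyond either limit there is an example in which one initial state grows exponentially however the sampling times are chosen.

These statements concern classes of plants and do not decide every individual plant. Our counterexamples use feedback of infinite rank, and the corresponding limits for finite-rank feedback are not determined here. The stabilizing pattern comes from an existence argument, and we have not estimated its length or the margin $L^*$.

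## References

1. W. Arendt, C. J. K. Batty, M. Hieber and F. Neubrander, *Vector-valued Laplace Transforms and Cauchy Problems*, Birkhäuser, 2001.
2. H. Bahouri, J.-Y. Chemin and R. Danchin, *Fourier Analysis and Nonlinear Partial Differential Equations*, Springer, 2011.
3. N. Baloul, L. Baudouin, S. Ervedoza, T. Liard and P. Lissy, Observer-based event-triggered control of infinite-dimensional linear systems, arXiv:2610.37069, 2026.
4. J. E. Colgate and G. G. Schenkel, Passivity of a class of sampled-data systems: Application to haptic interfaces, *J. Robotic Systems*, 14 (1997), 37–47.
5. K.-J. Engel and R. Nagel, *One-Parameter Semigroups for Linear Evolution Equations*, Springer, 2000.
6. R. Katz and A. Mironchenko, Sampled-data and event-triggered control of globally Lipschitz infinite-dimensional systems, arXiv:2503.23884, 2025.
7. H. Logemann, R. Rebarber and S. Townley, Stability of infinite-dimensional sampled-data systems, *Trans. Amer. Math. Soc.*, 355 (2003), 3301–3328.
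8. S. Peszat and J. Zabczyk, *Stochastic Partial Differential Equations with Lévy Noise*, Cambridge University Press, 2007.
9. R. Rebarber and S. Townley, Nonrobustness of closed-loop stability for infinite-dimensional systems under sample and hold, *IEEE Trans. Automat. Control*, 47 (2002), 1381–1385.
10. R. Rebarber and S. Townley, Robustness with respect to sampling for stabilization of Riesz spectral systems, *IEEE Trans. Automat. Control*, 51 (2006), 1519–1522.
11. H. S. Shapiro and R. A. Silverman, Alias-free sampling of random noise, *J. Soc. Indust. Appl. Math.*, 8 (1960), 225–248.
12. A. Tanwani, D. Chatterjee and D. Liberzon, Stabilization of deterministic control systems under random sampling: Overview and recent results, in *Uncertainty in Complex Networked Systems*, Birkhäuser, 2018.
13. M. Wakaiki and H. Sano, Event-triggered control of infinite-dimensional systems, *SIAM J. Control Optim.*, 58 (2020), 605–635.
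14. M. Wakaiki and H. Sano, Stability analysis of infinite-dimensional event-triggered and self-triggered control systems with Lipschitz perturbations, arXiv:1911.12916.
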